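# The Price of Invertibility in Online Learning of Vector ARIMA Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies online prediction of an $n$-dimensional ARIMA series, $n\ge2$, under squared loss. The orders are known, and the differenced series and the adversarial noise are bounded in Euclidean norm. Shao et al. assume that the operator norms of the moving average coefficients sum to at most $b<1$, and ask for a relaxation. We determine the cost of allowing $b>1$ and requiring invertibility instead. For $p$ autoregressive and $q$ moving average lags, the minimax regret has order $n(p+q)\log T$ if $b<1$. If $b>1$ and the characteristic roots have modulus at most $1-\delta$, it has order
$$(np+n^2q)\log T+n^3q\log\min\{T,1/\delta\}.$$
Both statements hold up to factors depending only on $b$ and an additive term independent of $T$ and $\delta$. Thus the relaxation costs one factor of the dimension in the moving average term, and dropping the root margin costs another.

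**Keywords:** vector ARIMA model; online learning; minimax regret; invertibility

## 1. Introduction

Online methods for ARIMA models usually replace the moving average (MA) part by a long autoregression (AR). Shao et al. [1] justify this step for vector series when the MA coefficients satisfy $\sum_i\|\beta_i\|_{\rm op}\le b<1$, and obtain tuning-free algorithms with regret $\tilde O(\sqrt T)$. In their conclusions they suggest that this condition can be weakened for multi-dimensional series. The natural replacement is classical invertibility, which constrains the roots of $\det(I+\sum_i\beta_iz^i)$.

If these roots stay away from the unit circle, old errors are still forgotten geometrically. One might therefore expect the same regret up to an additive constant. We show that no algorithm achieves this. Matrices can amplify a signal even when all their eigenvalues vanish, and this raises the coefficient of $\log T$ from order $nq$ to order $n^2q$. Roots close to the circle raise it to order $n^3q$, although the MA part has only $n^2q$ parameters. Both effects occur for every $b>1$.

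Our main contribution is this pair of lower bounds. We also give algorithms that match them and that settle the case $b<1$. Table 1 summarizes the results. The algorithms use the parameters of the model class, and the one for $b>1$ takes exponential time in $nq$. At $b=1$ we prove a lower bound but do not determine the rate.

**Table 1.** Minimax regret for squared loss, bounded data and noise, $n\ge2$ and large $T$. Constant factors depend only on $b$.

| Norm bound | Root margin | Minimax regret | Attained by |
|---|---|---|---|
| $b<1$, as in [1] | any | $(np+nq)\log T$ | Algorithm 1 |
| $b>1$ | fixed $\delta>0$ | $(np+n^2q)\log T$ | Algorithm 2 |
| $b>1$ | $\delta\le 1/T$ | $(np+n^3q)\log T$ | Algorithm 2 |

Section 2 discusses earlier work, and Section 3 defines the game. Section 4 presents the bounds and algorithms, and Section 5 lists what remains open. The main proofs are in the appendices.

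## 2. Related Work

Anava et al. [2] introduced regret minimization for scalar ARMA models and obtained $O(\log^2T)$ regret for squared loss. Their method was extended to ARIMA models in [3] and to vector series in [1,4,5]. Xie et al. [4] work with invertible models and independent noise, assuming a diagonalizable companion matrix with a well-conditioned eigenbasis. For fixed $b<1$, the AR approximation of [1] and the Vovk–Azoury–Warmuth (VAW) forecaster [6,7] together give regret $O(n(p+q\log T)\log T)$.

For linear dynamical systems, Ghai et al. [8] treat marginal stability. Pai and Zheng [9] obtain $O(\log^2T)$ regret against strongly stable observers under adversarial noise, given suitable hints. The works [10,11] exploit the tolerance of VAW to very large coefficients, as we do, and [11] also bounds from below the number of filters that a predictor needs. These works do not determine the dependence of the minimax regret on the dimension. The closest lower bound we know is that for linear regression [6], whose order is the number of features times $\log T$. In our problem it corresponds to the first row of Table 1.

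Several ingredients of our proofs have precedents. Adversaries whose mean performs a random walk with shrinking steps appear in [12,13]. Chains of integrators give hard control problems in [14]. Wei [15] showed that squared multiplicities of unit roots govern the prediction error of least squares in scalar autoregression. Algorithm 1 regresses on its own residuals, as extended least squares does [16], and adds the outputs of several learners, as in [17]. Algorithm 2 uses the adjugate reduction behind the final equations of [18]. Its analysis uses a determinant formula of Szegő [19] and an inequality of Erdős–Turán type [20,21]. We prove the versions we need.

## 3. Preliminary and Learning Model

Vectors carry the Euclidean norm and matrices the operator norm. We identify a sequence with its power series $f=\sum_tf_tz^t$, and write $\|f\|_1=\sum_t\|f_t\|$ and $\|f\|_2^2=\sum_t\|f_t\|^2$. Young's inequality $\|fg\|_2\le\|f\|_1\|g\|_2$ remains valid when all series are truncated at degree $T$.

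Let $Y_t=\nabla^dX_t\in\mathbb R^n$, with $d$ known. Since $X_t-Y_t$ is determined by the past, predicting $X_t$ is equivalent to predicting $Y_t$. In round $t$ the player announces $\hat Y_t$ and then observes $Y_t$. An *instance* is a tuple $(Y,\epsilon,\alpha,\beta)$ with
$$Y_t=\sum_{i=1}^p\alpha_iY_{t-i}+\sum_{i=1}^q\beta_i\epsilon_{t-i}+\epsilon_t,\qquad t=1,\dots,T.$$
Throughout, $n\ge2$, $p\ge0$, $q\ge1$ and $T\ge2$. The model predicts $Y_t-\epsilon_t$, so the regret of [1] is, up to a factor of two,
$$\mathcal R_T=\sum_{t=1}^T\|Y_t-\hat Y_t\|^2-\sum_{t=1}^T\|\epsilon_t\|^2 .$$
Write $\det(I+\beta(z))=\prod_{i=1}^{nq}(1-\lambda_iz)$ and $\varrho(\beta)=\max_i|\lambda_i|$. The model is invertible if $\varrho(\beta)<1$. Fix $a\ge1$, $b>0$ and $\delta\in[0,1]$.

**Assumption 1.** *$\|Y_t\|\le1$ and $\|\epsilon_t\|\le1$ for all $t\le T$, including $t\le 0$, and $\|\alpha\|_1\le a$.*

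**Assumption 2.** *$\|\beta\|_1\le b$ and $\varrho(\beta)\le1-\delta$.*

For $b<1$ and $\delta=0$, Assumption 2 is exactly the condition of [1]. Replacing the bound $1$ in Assumption 1 by $R$ multiplies all regrets by $R^2$.

The minimax regret $V_T$ is the infimum, over possibly randomized players, of the supremum of $\mathbb E\,\mathcal R_T$ over instances satisfying both assumptions. The zero instance shows that $V_T\ge0$. We put
$$\tau=\min\{T,1/\delta\},$$
with $\tau=T$ if $\delta=0$.

An instance *starts at rest* if $Y_t=\epsilon_t=0$ for $t\le0$. In that case, modulo $z^{T+1}$,
$$(I-\alpha)Y=(I+\beta)\epsilon. \tag{1}$$

We use two standard results. First, given features $x_t$, vector labels $y_t$ and $\mu>0$, the VAW forecaster predicts $f_t=(\sum_{s<t}y_sx_s^\top)A_t^{-1}x_t$, where $A_t=\mu I+\sum_{s\le t}x_sx_s^\top$. For every sequence and every matrix $Q$,
$$\begin{aligned}\sum_t\big(\|y_t-f_t\|^2-\|y_t-Qx_t\|^2\big)&\le\mu\|Q\|_F^2+\sum_t\|y_t\|^2x_t^\top A_t^{-1}x_t\\&\le\mu\|Q\|_F^2+\max_t\|y_t\|^2\log\det(A_T/\mu).\end{aligned}\tag{2}$$
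This is the scalar guarantee of [6,7], summed over the output coordinates.

Second, the squared loss is $1/8$-exp-concave on the unit ball. Hence, for outcomes and expert predictions in that ball, exponential weights with rate $1/8$ has regret at most $8\log k$ against $k$ experts [22, Section 3.3].

## 4. Lower Bounds, Algorithms and Analysis

### 4.1. Lower Bounds

Our instances split the coordinates into inputs and a chain of length $K$. Unknown coefficients feed the inputs into the chain, and the adversary places random signs in its last coordinate. The model pays for its errors in every coordinate. Fitting the signs is therefore profitable only if the last coordinate carries much of the response. The following definition measures this.

**Definition 1.** *Let $1\le K\le n/2$, $s\in(0,1]$, $\Gamma>0$, and let $B$ be a positive integer. A probe consists of:*

- *a real $K\times K$ matrix polynomial $D$ of degree at most $q$, with $D(0)=I$, $\|D-I\|_1\le b-s$ and $\varrho(D-I)\le1-\delta$;*
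- *a real scalar polynomial $u$ of degree less than $B$, with $\|u\|_1\le1$;*
- *a linear space $\mathcal W$ of $\mathbb R^K$-valued polynomials $w=\sum_{i=1}^qw_iz^i$, such that every response $\xi_w=D^{-1}wu$ is a polynomial of degree less than $B$ and satisfies $\|\xi_w\|_2\ge\Gamma\|w\|_1$.*

*Its visible dimension is $\Delta=\sum_i\|e_K^\top\phi_i\|_2^2$, where $(\phi_i)$ is any orthonormal basis of the space of responses.*

**Lemma 1.** *Given a probe, let the integer $M\ge1$ and the number $\Lambda>0$ satisfy*
$$nMB\le T,\qquad 6\Lambda\sqrt{B/M}\le\min\{1,\ s\Gamma e^{-\Lambda}/n\}. \tag{3}$$
*Then*
$$V_T\ge\frac{n}{18(1+b)^2}\Big(\frac{\Lambda\Delta}{2}-M\sum_{t\ge1}u_t^2\Big).$$

Here $\Lambda$ is the number of scales over which the adversary refines each coefficient. An amplifying delay line has $\Delta$ of order $nq$ and allows $\Lambda$ of order $\log T$. Appending integrators increases the gain $\Gamma$ enough to allow $\Lambda$ of order $n\log\tau$. This gives our main theorem. It and Lemma 1 are proved in Appendix A.

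**Theorem 1.** *There are $c,C_1>0$, depending only on $b$, such that the following hold with $T_0=(C_1n(p+q))^{24}$.*

1. *If $T\ge T_0$, then $V_T\ge c\,n(p+q)\log T$.*
2. *If $b=1$ and $T\ge T_0$, then $V_T\ge c\,nq\log n\,\log T$.*
3. *If $b>1$ and $T\ge T_0$, then $V_T\ge c\,n^2q\log T$.*
4. *If $b>1$ and $\tau\ge T_0$, then $V_T\ge c\,n^3q\log\tau$.*

All instances in the proof are invertible and start at rest. Those in parts 2–4 have $\alpha=0$. Those in parts 1–3 have $\det(I+\beta)\equiv1$, so no margin on the roots excludes them.

### 4.2. An Algorithm for $b<1$

To avoid the second logarithm caused by a long autoregression, Algorithm 1 gives geometrically smaller weights to forecasters with longer memory. It runs in time polynomial in $n$, $m$ and $T$.

> **Algorithm 1.** Layered residual regression.
>
> Set $j_0=\lceil1/(1-b)\rceil$, $m=p+j_0q$, and $Y_t=\eta_t=0$ for $t\le0$.
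> Start VAW forecasters $k=0,\dots,T-1$ with $\mu=1$.
> In each round $t$:
> 1. Give forecaster $k$ the features $(Y_{t-i},\eta_{t-i})_{1\le i\le(k+1)m}$ and receive $f_{k,t}$.
> 2. Predict the projection $\hat Y_t$ of $f_{0,t}+\sum_{k\ge1}2^{3-k}f_{k,t}$ onto the unit ball.
> 3. Observe $Y_t$ and set $\eta_t=Y_t-\hat Y_t$.
> 4. Give the label $\hat Y_t+8\eta_t$ to forecaster $0$, and $\eta_t$ to all others.

**Theorem 2.** *Let $b<1$. On every instance that satisfies Assumptions 1 and 2 and starts at rest, Algorithm 1 guarantees*
$$\mathcal R_T\le265\,n(p+j_0q)\log(1+3T)+9n\big(j_0(1+a)+2\big)^2 .$$

### 4.3. An Algorithm for Arbitrary $b$

Algorithm 2 guesses the scalar polynomial $\det(I+\beta)$. Once this polynomial is known, the model's prediction is linear in known features.

> **Algorithm 2.** Aggregation over determinants.
>
> Set $N=nq$, $m=p+N$, $h=n\log(1+b)$ and $1/\mu=n(2+a)^2e^{2h}$. If $T<m$, always predict $0$. Otherwise:
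> 1. Let $\mathcal L$ consist of the $\lambda\in\mathbb C^N$ with $\max_i|\lambda_i|\le1-\delta$ for which $g_\lambda=\prod_i(1-\lambda_iz)$ has real coefficients and $|g_\lambda|\le e^h$ on the unit disc.
> 2. Choose a maximal $1/(NT^2)$-separated subset of $\mathcal L$ in the maximum norm.
> 3. For each $\lambda$ in this subset, run VAW with parameter $\mu$, features $x_t=((Y/g_\lambda)_{t-i})_{1\le i\le m}$ and labels $Y_t$.
> 4. Project these predictions onto the unit ball and combine them by exponential weights.

**Theorem 3.** *On every instance that satisfies Assumptions 1 and 2 and starts at rest, Algorithm 2 guarantees*
$$\begin{aligned}\mathcal R_T\le{}&n(p+nq)\log(15T^2/\mu)+16N\log(3NT^2)\\&+8n^3q\log(1+b)\log\tau+nN^2\log(4N^2)+17 .\end{aligned}$$

Theorems 2 and 3 are proved in Appendix B. The key point in Theorem 3 is that the bound on $\|\beta\|_1$ limits how strongly the roots can cluster near the circle. Counting all pairs of roots would give $n^3q^2$ in place of $n^3q$.

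### 4.4. The Minimax Regret

**Corollary 1.** *Let $b\ne1$, and define*
$$\Phi=\begin{cases}n(p+q)\log T,&b<1,\\ (np+n^2q)\log T+n^3q\log\tau,&b>1.\end{cases}$$
*There are $c,C>0$ depending only on $b$, and $C_0$ depending only on $a$ and $b$, such that*
$$c\,\Phi-C_0(n(p+q))^4\le V_T\le C\,\Phi+C_0(n(p+q))^4 .$$

**Proof.** Each term of $\Phi$ is either at most a constant times $V_T$ by Theorem 1, or has a logarithmic factor below $\log T_0$ and is absorbed by the additive term. This proves the lower bound.

For the upper bound, we remove the initial values. Let $Y$ and $\epsilon$ contain only the terms with $t\ge1$. Then $(I-\alpha)Y=(I+\beta)\epsilon+\iota$, where $\iota(0)=0$, $\deg\iota\le\max\{p,q\}$ and $\|\iota\|_1\le(p+q)(a+b)$. Define
$$\bar Y=z\binom Y1,\quad\bar\epsilon=z\binom\epsilon1,\quad\bar\alpha=\begin{pmatrix}\alpha&\iota\\0&0\end{pmatrix},\quad\bar\beta=\begin{pmatrix}\beta&0\\0&0\end{pmatrix}.$$
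This instance starts at rest and has dimension $n+1$, horizon $T+1$ and AR order $\max\{p,q\}$. It satisfies both assumptions with $a$ replaced by $a+(p+q)(a+b)$. The player can simulate it, and discarding the extra coordinate and round increases the regret by at most $1$. Now apply Theorem 2 or 3. □

## 5. Conclusions

For squared loss and bounded data, the norm condition of [1] can be relaxed to invertibility with any fixed norm bound, and logarithmic regret remains possible. The cost of the MA part then grows from $nq\log T$ to $n^2q\log T$ with a fixed root margin, and to $n^3q\log T$ without one.

We have not determined the rate at $b=1$. Theorem 1 shows that it is already superlinear in $n$. It also remains open whether the rates for $b>1$ can be attained in polynomial time, and what the corresponding rates are for Lipschitz losses.

## Appendix A

This appendix proves the lower bounds.

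**Proof of Lemma 1.** Put $\sigma=1/(3(1+b))$, $\kappa=\Lambda/M$ and $A_j=\sigma e^{-\kappa(M-j)}$ for $1\le j\le M$. By (3), $\kappa\le1/6$. Let $\Pi$ be the orthogonal projection onto the space of responses.

*Step 1: a random element of $\mathcal W$.* Let $\omega_j=\sum_{t=0}^{B-1}\omega_{j,t}z^te_K$, where the $\omega_{j,t}$ are independent uniform signs. Then
$$\|\Pi\omega_j\|_2^2\le B,\qquad\mathbb E\langle\omega_j,\Pi\omega_j\rangle=\mathbb E\|\Pi\omega_j\|_2^2=\Delta .$$
Define a stopped random walk by
$$G_0=0,\qquad\chi_j=\mathbf 1\{\|G_{j-1}\|_2^2\le2BM\},\qquad G_j=G_{j-1}+\chi_j\Pi\omega_j .$$
On every path, $\|G_j\|_2\le3\sqrt{BM}$. Also $\mathbb E\|G_j\|_2^2\le BM$, so Markov's inequality gives $\mathbb E\chi_j\ge1/2$. Set
$$\zeta_j=\sigma\kappa\sum_{i<j}\frac{\chi_i\Pi\omega_i}{A_i},\qquad r_j=A_j(\zeta_{M+1}-\zeta_j)=\sigma\kappa\sum_{i=j}^Me^{-\kappa(i-j)}\chi_i\Pi\omega_i .$$
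By summation by parts, the last sum is a convex combination of the vectors $G_i-G_{j-1}$ with $i\ge j$. Hence
$$\|r_j\|_2\le6\sigma\Lambda\sqrt{B/M}\le\sigma .$$
Let $w\in\mathcal W$ satisfy $\xi_w=\zeta_{M+1}=r_1/A_1$. Since $A_1\ge\sigma e^{-\Lambda}$, condition (3) gives $\|w\|_1\le s/n$.

*Step 2: the instance.* Make $k=n-K\ge n/2$ independent copies of Step 1, indexed by $\nu$, and let $W$ have columns $w^1,\dots,w^k$. Block $(\nu,j)$ consists of $B$ rounds starting at $t_{\nu j}=1+((\nu-1)M+j-1)B$. All blocks end by round $T$. With further independent signs $\varsigma_{\nu j}$, define
$$\begin{aligned}U&=\sum_{\nu,j}z^{t_{\nu j}}\varsigma_{\nu j}A_ju\,e_\nu,\\ Z&=\sum_{\nu,j}z^{t_{\nu j}}\varsigma_{\nu j}(A_j\zeta_j^\nu+\sigma\omega_j^\nu),\\ E&=\sum_{\nu,j}z^{t_{\nu j}}\varsigma_{\nu j}(\sigma\omega_j^\nu-r_j^\nu).\end{aligned}$$
Here $U$ takes values in $\mathbb R^k$, and $Z-E=D^{-1}WU$. Therefore (1) holds with $\alpha=0$ and
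$$Y=\binom U{DZ},\qquad\epsilon=\binom UE,\qquad I+\beta=\begin{pmatrix}I&0\\W&D\end{pmatrix}.$$
We have $\|W\|_1\le s$, so $\|\beta\|_1\le b$, and $\det(I+\beta)=\det D$. Moreover, $\|\epsilon_t\|\le3\sigma$ and $\|Y_t\|\le3\sigma(1+b)=1$. Both assumptions thus hold for every choice of signs.

*Step 3: the regret.* Reveal $\varsigma_{\nu j}$ in round $t_{\nu j}$ and $\omega^\nu_{j,t}$ in round $t_{\nu j}+t$. The polynomial $\zeta_j^\nu$ depends only on earlier blocks and has no constant term. Hence $Y$ is adapted to this filtration. Since $D(0)=I$, the conditional variance of $Y_t$, summed over coordinates, is $\sigma^2$ in each round of a block, plus $A_j^2u_0^2$ in its first round.

Every player therefore has expected loss at least $B\sigma^2+A_j^2u_0^2$ on the block. The model's loss there is $A_j^2\|u\|_2^2+\|\sigma\omega_j^\nu-r_j^\nu\|_2^2$. So the expected regret over the $M$ blocks of one copy is at least
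$$\sum_j\big(2\sigma\,\mathbb E\langle\omega_j,r_j\rangle-\mathbb E\|r_j\|_2^2\big)-\sigma^2M\sum_{t\ge1}u_t^2 .$$
Orthogonality of martingale increments gives $\mathbb E\langle\omega_j,r_j\rangle=\sigma\kappa\Delta\,\mathbb E\chi_j$ and
$$\sum_j\mathbb E\|r_j\|_2^2=\sigma^2\kappa^2\Delta\sum_i\mathbb E\chi_i\sum_{j\le i}e^{-2\kappa(i-j)}\le\sigma^2\kappa\Delta\sum_i\mathbb E\chi_i,$$
where we used $1-e^{-2\kappa}\ge\kappa$. Each copy thus contributes at least $\sigma^2(\Lambda\Delta/2-M\sum_{t\ge1}u_t^2)$. After the last block the model has zero loss. The claim follows from $k\ge n/2$ and $V_T\ge0$. □

Below, $S$ is the shift on $\mathbb R^K$, given by $Se_l=e_{l+1}$ for $l<K$ and $Se_K=0$.

**Proof of Theorem 1, parts 1–3.** Take $D=I-\gamma z^qS$ with $\gamma>0$, $u=1$ and $B=nq$. Let $\mathcal W$ contain all $w=\sum_{i=1}^qw_iz^i$. Then $\det D=1$, and the response to $z^ie_l$ is
$$\sum_{j=0}^{K-l}\gamma^jz^{i+jq}e_{l+j}.$$
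These $Kq$ responses have disjoint supports, norm at least $1$, and degree at most $Kq<B$. If $\gamma\|S\|\le b-s$, we obtain a probe with
$$\Gamma=q^{-1/2},\qquad\Delta=q\sum_{l=1}^K\Big(\sum_{j=0}^{l-1}\gamma^{-2j}\Big)^{-1}.$$
Choose $M=\lceil\sqrt T\rceil$ and $\Lambda=\frac1{16}\log T$. Since $\Lambda e^\Lambda\le T^{1/8}$, condition (3) holds for $T\ge(6n^{3/2}q/s)^8$. Lemma 1 then gives
$$V_T\ge\frac{n\Delta\log T}{576(1+b)^2}.$$

For part 1, take $K=1$ and $s=\min\{1,b\}$, so that $S=0$ and $\Delta=q$. If $p\ge1$, repeat this construction with $p$ in place of $q$. Its instances satisfy $\beta\epsilon=\beta Y$ and $\|\beta\|_1\le1\le a$. They are therefore also AR instances of order $p$ with the same noise, which gives the term $np\log T$.

For part 2, take $K=\lfloor n/2\rfloor$, $s=1/n$ and $\gamma=1-1/n$. Then $\gamma^{-2j}\le4$ for $j<K$, so $\Delta\ge\frac q4\log(K+1)\ge\frac q8\log n$.

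For part 3, take $K=\lfloor n/2\rfloor$, $s=\min\{1,(b-1)/2\}$ and $\gamma=1+s$. Then $\Delta\ge Kq(1-\gamma^{-2})$.

In each case the required lower bound on $T$ follows from $T\ge T_0$ for large enough $C_1$. □

**Proof of Theorem 1, part 4.** For $n<8$ the claim follows from part 3. Otherwise put
$$s=\min\{1,(b-1)/2\},\quad J=\lfloor n/8\rfloor,\quad H=3J,\quad K=4J,\quad L=\lfloor\tau^{1/4}\rfloor .$$
With $C_1\ge40/s$ we have $L\ge(20nq/s)^6$. Set
$$\rho=e^{-1/L},\qquad B=nqL,\qquad M=n^2LB,\qquad\Lambda=\tfrac J8\log L .$$

*Step 1: the probe.* Let $P$ project onto the last $H$ coordinates, and take
$$D=I-z^q(\rho P+sS),\qquad u=4^{-H}M^{-1/2}(1-\rho^Lz^{qL})^H .$$
Then $\|D-I\|_1\le1+s\le b-s$ and $\|u\|_1\le2^{-H}M^{-1/2}$. Since $\det D=(1-\rho z^q)^H$ and $2qL\le\tau$,
$$\varrho(D-I)=e^{-1/(qL)}\le1-\frac1{2qL}\le1-\delta .$$
Let $\mathcal W$ consist of the $w$ supported on the first $J$ coordinates, so that $\dim\mathcal W=Jq$. Solving $D\xi=wu$ coordinate by coordinate gives
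$$\xi^{(l)}=\theta_lu\quad(l\le J),\qquad\xi^{(J+j)}=\Big(\frac{sz^q}{1-\rho z^q}\Big)^j\theta_Ju\quad(0\le j\le H), \tag{A1}$$
where $\theta_l=\sum_{i\le l}(sz^q)^{l-i}w^{(i)}$. The summands of $\theta_l$ have disjoint supports, so $\|\theta_l\|_2\le\|w\|_2$ and $\|\theta_J\|_2\ge s^J\|w\|_2$. As $(1-\rho z^q)^H$ divides $u$, every coordinate of $\xi$ is a polynomial of degree at most $Jq+HqL<B$.

*Step 2: the gain.* Let $F(y)=\sum_{i<L}\rho^iy^i$. We claim that every polynomial $\vartheta$ of degree less than $J$ satisfies
$$\|\vartheta\|_2\le(864J/L^2)^J\,\|\vartheta F^H\|_2 . \tag{A2}$$
Consider the points $y_j=\exp(\mathrm i j/(JL))$ for $0\le j<J$. We have $\operatorname{Re}F(y_j)\ge Le^{-1}\cos1\ge L/6$. The polynomial $\vartheta F^H$ has at most $4JL$ coefficients, so
$$|\vartheta(y_j)|\le(6/L)^{3J}\sqrt{4JL}\,\|\vartheta F^H\|_2 .$$
The points are at least $1/(2JL)$ apart. Lagrange interpolation therefore gives $\|\vartheta\|_2\le J(4JL)^{J-1}\max_j|\vartheta(y_j)|$. Since $J\le\sqrt{4JL}$, (A2) follows.

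Write $\theta_J=\sum_{i=1}^qz^i\vartheta_i(z^q)$ with $\deg\vartheta_i<J$. Multiplication by $F(z^q)^H$ preserves exponents modulo $q$, so we may apply (A2) to each $\vartheta_i$ and add the squares. This yields
$$\|\xi^{(K)}\|_2\ge4^{-H}M^{-1/2}\Big(\frac{s^4L^2}{864J}\Big)^J\|w\|_2\ge L^JM^{-1/2}\|w\|_2, \tag{A3}$$
because $4^H=64^J$ and $s^4L\ge64\cdot864J$. We can thus take $\Gamma=L^J/\sqrt{qM}$.

*Step 3: the visible dimension.* Let $N_j=\|\xi^{(J+j)}\|_2$. By (A3), for $l\le J$,
$$\|\xi^{(l)}\|_2\le\|u\|_1\|w\|_2\le2^{-H}N_H .$$
Parseval's identity and Hölder's inequality, applied to (A1), give $N_j\le N_0^{1-j/H}N_H^{j/H}\le2^{j-H}N_H$. Hence
$$\|\xi\|_2^2\le(J4^{-H}+4/3)N_H^2\le2N_H^2 .$$
Every response has at least half of its squared norm in the last coordinate, so $\Delta\ge Jq/2$.

*Step 4: condition (3).* We have $nMB=n^5q^2L^3\le L^4\le T$ and $36\Lambda^2\le n^2L=M/B$. The remaining inequality in (3) reads $6n\Lambda e^\Lambda\sqrt{Bq}\le sL^J$. Its left side is at most $6n^{3/2}qL^{1/2+J/4}$, so it follows from $L^{1/4}\ge6n^{3/2}q/s$.

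Finally, $M\|u\|_2^2\le4^{-H}\le1/64$. Lemma 1 gives
$$V_T\ge\frac n{18(1+b)^2}\Big(\frac{J^2q\log L}{32}-\frac1{64}\Big)\ge\frac{nJ^2q\log L}{1152(1+b)^2}.$$
Since $J\ge n/16$ and $\log L\ge\frac15\log\tau$, the proof is complete. □

## Appendix B

This appendix proves the upper bounds.

**Proof of Theorem 2.** Norms and inner products of signals are taken over rounds $1,\dots,T$. Multiplying (1) on the left by $\sum_{j<j_0}(-\beta)^j$ gives $(I-\alpha')Y=(I+\beta')\epsilon$. Here $\alpha'$ and $\beta'$ have degree at most $m$ and no constant term, and
$$\|\beta'\|_1\le b^{j_0}\le1/2,\qquad\|I-\alpha'\|_1\le j_0(1+a).$$
Put $\xi=\eta-\epsilon$, so that $\mathcal R_T=2\langle\eta,\xi\rangle-\|\xi\|_2^2$. Define
$$v=(I+\beta')\xi=(I+\beta')\eta-(I-\alpha')Y,\qquad v_k=(-\beta')^kv .$$
Then $\xi=\sum_{k<T}v_k$, $\|v\|_2\le2\|\xi\|_2$ and $\|v_k\|_2\le2^{-k}\|v\|_2$.

The sequence $\hat Y+v=\alpha'Y+\beta'\eta$ is a fixed linear function of the features of forecaster $0$. For $k\ge1$, the sequence $2^{k-3}v_k$ is a fixed linear function of the features of forecaster $k$. In each case the operator norms of the $n\times n$ coefficient blocks sum to at most $A=j_0(1+a)+2$. The squared Frobenius norm of the coefficient matrix is therefore at most $nA^2$.

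The features of forecaster $k$ have dimension $2n(k+1)m$ and squared norm at most $5(k+1)m$. By the arithmetic–geometric mean inequality, its log-determinant in (2) is at most $2n(k+1)m\log(1+3T)$. Its labels have norm at most $17$ for $k=0$ and at most $2$ otherwise. So its regret against the above sequence is at most $\mathcal B_k$, where
$$\mathcal B_0=nA^2+578nm\log(1+3T),\qquad\mathcal B_k=nA^2+8n(k+1)m\log(1+3T)\quad(k\ge1).$$
Expanding the squares in these guarantees and dropping nonnegative terms gives
$$\begin{aligned}2\langle\eta,v_0\rangle&\le2\langle\eta,f_0-\hat Y\rangle+\tfrac18\|v\|_2^2+\tfrac18\mathcal B_0,\\ 2\langle\eta,v_k\rangle&\le2\langle\eta,2^{3-k}f_k\rangle+2^{-k-3}\|v\|_2^2+2^{3-k}\mathcal B_k\qquad(k\ge1).\end{aligned}$$
Now add these inequalities. The first terms on the right sum to $2\langle Y-\hat Y,f-\hat Y\rangle$, where $f_t$ is the prediction before projection. This is nonpositive because $Y_t$ lies in the unit ball. The second terms sum to at most $\|v\|_2^2/4\le\|\xi\|_2^2$. Therefore
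$$\mathcal R_T\le\tfrac18\mathcal B_0+\sum_{k\ge1}2^{3-k}\mathcal B_k\le9nA^2+265nm\log(1+3T).\qquad\square$$

For $g=\prod_{i=1}^N(1-\lambda_iz)$ with all $|\lambda_i|<1$, define
$$\mathcal E(g)=\sum_{i,k=1}^N\log\frac1{|1-\lambda_i\bar\lambda_k|}.$$
The next lemma is classical [19].

**Lemma A1.** *For $m\ge N$, the Gram matrix of $z/g,\dots,z^m/g$ has determinant $e^{\mathcal E(g)}$.*

**Proof.** Adding roots $\lambda_i=0$ changes neither side, so assume $N=m$. By continuity, assume that the roots are distinct, and put $v=\prod_{i<k}|\lambda_i-\lambda_k|$. Cauchy's determinant formula shows that the series $z/(1-\lambda_iz)$ have Gram determinant $v^2e^{\mathcal E(g)}$.

These series are obtained from the $z^j/g$ through the coefficient matrix of the polynomials $\prod_{k\ne i}(1-\lambda_kz)$. Evaluating the reversed polynomials $\prod_{k\ne i}(x-\lambda_k)$ at the roots multiplies this matrix by a Vandermonde matrix. The product is diagonal, with determinant of modulus $v^2$. So the coefficient matrix has determinant of modulus $v$, and the claim follows. □

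**Lemma A2.** *If $\max_i|\lambda_i|\le\rho<1$ and $|g|\le e^h$ on the unit circle, then*
$$\mathcal E(g)\le8Nh\log\frac1{1-\rho^2}+N^2\log(4N^2).$$

**Proof.** The function $\phi=\log|g|$ is harmonic near the closed disc and has mean zero on the circle. In particular, $h\ge0$. Call an ordered pair $(i,k)$ *close* if $|1-\lambda_i\bar\lambda_k|<1/(4N^2)$, allowing $i=k$. It suffices to show that there are at most $8Nh$ close pairs, and we may assume that there is at least one.

For a close pair, both $1-|\lambda_i|$ and $|\lambda_i-\lambda_k|$ are less than $1/(4N^2)$. Divide the indices that occur in close pairs into connected components, of sizes $m_j$. The number of close pairs is at most $\Sigma=\sum_jm_j^2$. For each component there is a point $\zeta_j$ on the circle within distance $1/(4N)$ of all its $\bar\lambda_i$.

Define $s_j\in(0,1)$ by $(1+s_j)/(1-s_j)=2N/m_j$, and let
$$\psi_j(z)=m_j^2\operatorname{Re}\frac{1+s_j\bar\zeta_jz}{1-s_j\bar\zeta_jz}.$$
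This function is positive and harmonic on the closed disc, with $\psi_j(0)=m_j^2$ and $\psi_j(\zeta_j)=2Nm_j$. Its Lipschitz constant there is at most $2m_j^2s_j/(1-s_j)^2\le2N^2$. Hence $\psi_j(\bar\lambda_i)\ge\frac32Nm_j$ for every $i$ in component $j$.

Let $\Psi$ be the harmonic function with boundary values $\max_j\psi_j$. Then $\Psi\ge\psi_j>0$ throughout the disc, and so
$$\Psi(0)\le\Sigma,\qquad\sum_{i=1}^N\Psi(\bar\lambda_i)\ge\tfrac32N\Sigma. \tag{A4}$$
For $|z|=1$ and $0<r<1$, choosing $j$ with $\Psi(z)=\psi_j(z)$ shows that $\Psi(z)-\Psi(rz)\le2N^2(1-r)$.

Multiply this inequality by $h-\phi(z)\ge0$ and integrate against normalized arc length. By the mean value property and the symmetry of the Poisson kernel,
$$\int\Psi(z)\big(\phi(rz)-\phi(z)\big)=\int\big(h-\phi(z)\big)\big(\Psi(z)-\Psi(rz)\big)\le2N^2h(1-r).$$
As $r\to1$, uniformly on the circle,
$$\frac{\phi(rz)-\phi(z)}{1-r}\to\sum_i\operatorname{Re}\frac{\lambda_iz}{1-\lambda_iz}=\frac12\sum_i\Big(\frac{1-|\lambda_i|^2}{|1-\lambda_iz|^2}-1\Big).$$
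Poisson's formula now gives $\frac12\big(\sum_i\Psi(\bar\lambda_i)-N\Psi(0)\big)\le2N^2h$. By (A4), the left side is at least $N\Sigma/4$. Thus $\Sigma\le8Nh$. □

**Proof of Theorem 3.** If $T<m$, then $\mathcal R_T<m$ and the bound holds. Assume $T\ge m$.

*Step 1: a linear comparator.* Let $g=\det(I+\beta)$. Then $|g|\le(1+b)^n=e^h$ on the disc, so $g=g_\lambda$ for some $\lambda\in\mathcal L$. By (1),
$$Y-\epsilon=QY/g,\qquad Q=gI-\operatorname{adj}(I+\beta)(I-\alpha).$$
The polynomial $Q$ has degree at most $m$ and no constant term. On the circle, $\|\operatorname{adj}(I+\beta)\|\le(1+b)^{n-1}$, so $\|Q(z)\|\le(2+a)e^h$. Parseval's identity gives $\mu\sum_i\|Q_i\|_F^2\le1$.

*Step 2: discretization.* By comparison of volumes, the chosen subset of $\mathcal L$ has at most $(3NT^2)^{2N}$ points. Exponential weights therefore costs at most $16N\log(3NT^2)$. By maximality, the subset contains a point $\lambda'$ within $1/(NT^2)$ of $\lambda$. With $g'=g_{\lambda'}$,
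$$\frac g{g'}=\prod_i\Big(1+\frac{(\lambda_i'-\lambda_i)z}{1-\lambda_i'z}\Big).$$
Up to degree $T$, the absolute values of the coefficients of $g/g'-1$ sum to at most $(1+1/(NT))^N-1\le2/T$. So $QY/g'$ differs from $Y-\epsilon$ by at most $4/T$ in each round, and its total loss exceeds the model's by at most $16$.

Projection onto the unit ball does not increase the loss. Applying (2) to the forecaster for $\lambda'$ gives
$$\mathcal R_T\le16N\log(3NT^2)+17+\log\det(A_T/\mu). \tag{A5}$$

*Step 3: the determinant.* Put $r=e^{-1/T}$ and $\tilde g(z)=g'(rz)$. Identify $\pi\in\mathbb R^{nm}$ with the polynomial $\pi(z)=\sum_{j=1}^m\pi_jz^j$, and consider the quadratic form $\mathcal Q(\pi)=\|\pi(rz)/\tilde g(z)\|_2^2$. Young's inequality and $\sum_{t\le T}\|Y_t\|\le T$ give
$$\sum_{t\le T}(\pi^\top x_t)^2\le T^2\sum_{t\le T}\|(\pi/g')_t\|^2\le e^2T^2\mathcal Q(\pi).$$
Since $m\le T$ and $|\tilde g|\le e^h$ on the circle, we also have $\mu\|\pi\|_2^2\le\mu e^{2+2h}\mathcal Q(\pi)\le e^2\mathcal Q(\pi)$. Hence $\pi^\top A_T\pi\le15T^2\mathcal Q(\pi)$.

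Let $\mathbf G$ be the Gram matrix of Lemma A1 for $\tilde g$, and let $\mathbf D=\operatorname{diag}(r,\dots,r^m)$. The matrix of $\mathcal Q$ is $(\mathbf D\mathbf G\mathbf D)\otimes I_n$, whose determinant is at most $e^{n\mathcal E(\tilde g)}$. Therefore
$$\log\det(A_T/\mu)\le nm\log(15T^2/\mu)+n\mathcal E(\tilde g).$$
Apply Lemma A2 with $\rho=r(1-\delta)$. As $1-\rho^2\ge\max\{\delta,1/T\}=1/\tau$, we obtain
$$n\mathcal E(\tilde g)\le8n^3q\log(1+b)\log\tau+nN^2\log(4N^2).$$
Substituting these bounds into (A5) proves the theorem. □
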